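# A Sharp Quasi-Polynomial Threshold for Oblivious Scalarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Oblivious scalarization replaces a problem with $k$ objectives by single-objective problems that are fixed in advance and solved in parallel. For fixed $k$, its worst-case hypervolume regret is known to be nearly optimal, but those rates become informative only after exponentially many solves. We determine what it can achieve with a smaller budget, measured against the best $M$ points of the Pareto frontier. Suppose $M\to\infty$ and $\ln M=k^{o(1)}$. The largest fraction of their hypervolume that $k^{\beta\ln M}$ oblivious solves can guarantee is $M^{-(1-\beta+\beta\ln\beta)+o(1)}$ for $0<\beta\le1$, and $1-o(1)$ for $\beta>1$. The lower bound holds for arbitrary scalarizations, and the threshold does not move if $\min(k,M)^{o(1)}$ adaptive rounds are allowed. A banded variant of the hypervolume scalarization attains these bounds. In contrast, oblivious linear, Chebyshev and hypervolume scalarizations need $e^{\Omega(k)}$ solves to match even one point, whatever their weights.

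## 1 Introduction

A multiobjective optimizer has to summarize a Pareto frontier by finitely many points, and the summary is commonly scored by the volume it dominates. Each point usually costs one single-objective solve, such as a training run. Both the number of solves and the extent to which they can run in parallel therefore matter.

**Oblivious Scalarization.** The most parallel strategy chooses all the scalarized problems before solving any of them. Golovin and Zhang [2] introduced a random scalarization whose expected maximum is proportional to the hypervolume. Zhang [1] proved that the maximizers of $T$ independent copies have hypervolume regret $O(T^{-1/(k+1)})$. He also proved that on some frontiers every set of $T$ points has regret $\Omega(T^{-1/(k-1)})$. In this sense, adaptive algorithms can do little better than oblivious ones.

**Many Objectives.** Scalarization is recommended in [1] particularly for larger $k$, and here the analysis leaves two gaps. First, $T^{-1/(k+1)}=1-o(1)$ whenever $T=e^{o(k)}$. Second, the lower bound uses a frontier that has no good small summary, so it cannot distinguish oblivious algorithms from adaptive ones. We therefore ask how many oblivious solves are needed to dominate as much volume as the best $M$ points.

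**Small Summaries and Adaptivity.** The best $M$ points are the benchmark in volume subset selection [4, 5], and in recent work on bandits [6] and Bayesian optimization [7]. Those methods either see a list of candidates or work sequentially. The greedy algorithm obtains a $1-1/e$ fraction of the benchmark with $M$ sequential solves [3]. For an explicit list of $n$ candidates, $O(\log n)$ rounds of value queries give a constant fraction [8], but the number of queries grows with $n$. A scalarization method has no such list and sees only maximizers. We know of no published bounds for arbitrary scalarizations at budgets subexponential in $k$.

### 1.1 Our Contributions

We show that the answer is $k^{(1+o(1))\ln M}$, and we find the exact exponent of the loss below this threshold. Write
$$h(\beta)=1-\beta+\beta\ln\beta ,$$
which decreases from $1$ to $0$ on $(0,1]$. Our results assume $M\to\infty$ and $\ln M=k^{o(1)}$, so $M$ may be any polynomial in $k$.

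**The Oblivious Threshold.** We give a new scalarization and prove that no oblivious family, however constructed, has a better exponent.

**Theorem 1** (Informal Restatement of Theorems 7 and 8). *With $k^{\beta\ln M}$ oblivious solves, the best guaranteed fraction of the optimal $M$-point hypervolume is $M^{-h(\beta)+o(1)}$ if $\beta\le1$, and $1-o(1)$ if $\beta>1$.*

For $\beta<1$ the failure is complete in the regret metric of [1]. Every oblivious method has regret $1-o(1)$ on some frontier in the unit cube where $M$ points have regret $o(1)$.

**Adaptive Rounds.** Each further batch of solves adds very little.

**Theorem 2** (Informal Restatement of Theorem 8 and Corollary 9). *For $\beta<1$, allowing $r=k^{o(1)}$ rounds improves the guarantee by a factor of at most $rM^{o(1)}$. With $\operatorname{poly}(k)$ solves and $r\le M$, the best guarantee is $rM^{-1+o(1)}$, which greedy attains with one solve per round.*

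**Sparsifying Unions of Boxes.** The upper bound rests on a geometric result, Theorem 6. It gives the sharp exponent for how much of a union of large anchored boxes can be captured by few of them.

In summary, we prove:

- matching upper and lower bounds for oblivious scalarization with many objectives;
- that polynomially many solves per round are essentially no better than one;
- an exponential lower bound for the three scalarizations studied in [1], under every oblivious choice of weights.

## 2 Problem Setting and Notation

We place the reference point at the origin. An instance is a compact set $\mathcal Y\subset\mathbb R^k_{\ge0}$ containing a strictly positive point. The box $[0,y]$ has volume $V(y)=\prod_i y_i$. Let
$$\mathcal{HV}(S)=\operatorname{vol}\bigcup_{y\in S}[0,y],\qquad \mathrm{OPT}_M(\mathcal Y)=\max_{S\subseteq\mathcal Y,\ |S|\le M}\mathcal{HV}(S).$$

A *query* is a function $s$, and its *answer* is a maximizer of $s$ over $\mathcal Y$. We require only that the maximum be attained. Our upper bound holds however ties are broken. Our lower bound holds even if every query specifies its own order for breaking ties.

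An *$r$-round algorithm* makes at most $T$ queries in $r$ batches. Each batch may depend on earlier answers and on private randomness. The output $\mathbf Y_T$ is the set of all answers. The algorithm is *oblivious* if $r=1$.

**Definition 3.** The optimal $r$-round ratio is
$$\mathcal R_r(k,M,T)=\sup_{\text{algorithms}}\ \inf_{\mathcal Y}\ \frac{\mathbb E\,\mathcal{HV}(\mathbf Y_T)}{\mathrm{OPT}_M(\mathcal Y)}.$$

Singleton instances show that $\mathcal R_r\le1$. Asymptotic statements refer to any sequence with $k,M\to\infty$ and $\ln M=k^{o(1)}$, and are uniform in the instance. A *$p$-random* set contains each element independently with probability $p$.

### 2.1 Standard Scalarizations

For $\lambda>0$, the linear, Chebyshev and hypervolume scalarizations are
$$\lambda^\top y,\qquad \min_i\lambda_iy_i,\qquad s^{\rm HV}_\lambda(y)=\min_i(y_i/\lambda_i)^k .$$
Let $\lambda$ be uniform on $\mathcal S_+$, the positive part of the unit sphere. Integration in polar coordinates gives the identity of [2]: for compact $S$,
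$$\mathcal{HV}(S)=c_k\,\mathbb E_\lambda\max_{y\in S}s^{\rm HV}_\lambda(y),\tag{1}$$
where $c_k$ depends only on $k$. No tuning of the weights makes these three families efficient, even on convex instances.

**Proposition 4.** *For every oblivious algorithm that uses only these three scalarizations, there is $a\in\{\frac12,1\}^k$ such that on $\mathcal Y=\{y\ge0:\sum_i(y_i/a_i)^2\le1\}$,*
$$\mathbb E\,\mathcal{HV}(\mathbf Y_T)\le T\,(0.98)^{\lfloor k/2\rfloor}\,\mathrm{OPT}_1(\mathcal Y).$$

## 3 Banded Hypervolume Scalarizations

The standard scalarizations fail because their answers have exponentially small volume. Maximizing $V$ avoids this but gives no diversity. We therefore sort points into coarse bands by volume and randomize within the highest occupied band.

Let $\lambda_1,\lambda_2,\dots$ be uniform on $\mathcal S_+$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Put $\Lambda=\lceil\ln T\rceil$ and let $J$ be uniform on $\{0,\dots,\Lambda-1\}$. All these choices are independent. The *banded scalarization* is
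$$s(y)=\left\lfloor\frac{\ln V(y)-J}{\Lambda}\right\rfloor+\frac{\sigma(y)}{1+\sigma(y)},\qquad \sigma(y)=\max_{n\ge1}\frac{s^{\rm HV}_{\lambda_n}(y)}{\Gamma_n},$$
with $s(y)=-\infty$ if $V(y)=0$.

Since $s^{\rm HV}_\lambda(y)\le\|y\|_2^k$, the function $\sigma$ is locally a finite maximum on the open orthant, so it is continuous there. The scalarization is monotone in the sense of [1], and it uses no knowledge of $M$ or of the scale of the objectives. The function $\sigma$ is a max-stable process in the form given by de Haan [16]. It plays the role of a min-wise hash [17].

**Lemma 5.** *Let $\mathcal Z'\subseteq\mathcal Z$ be compact subsets of the open positive orthant, with $\mathcal Z$ nonempty. The probability that some maximizer of $\sigma$ over $\mathcal Z$ lies in $\mathcal Z'$ is at most $\mathcal{HV}(\mathcal Z')/\mathcal{HV}(\mathcal Z)$.*

We apply this with $\mathcal Z'$ equal to the set of points that would add almost nothing to the answers found so far. The difficulty is that such points can jointly dominate a great deal. The next theorem shows that a bounded number of them then dominate a lot, which forces the current answers to dominate a lot as well.

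**Theorem 6** (Sparsification). *Let $k,K\to\infty$ with $\ln K=k^{o(1)}$. Let $\mathcal Z\subset\mathbb R^k_{\geq 0}$ be compact, with $V(y)\ge v>0$ for all $y\in\mathcal Z$ and $\mathcal{HV}(\mathcal Z)\ge Kv$. Fix $\beta$ and put $n=\lceil k^{\beta\ln K}\rceil$. Then, uniformly in $\mathcal Z$ and $v$,*
$$\frac{\mathrm{OPT}_n(\mathcal Z)}{Kv}\ \ge\ \begin{cases}K^{-h(\beta)-o(1)}&\text{if }0<\beta<1,\\ 1-o(1)&\text{if }\beta>1.\end{cases}$$

The closest results we know concern the sparsification of DNF formulas [9, 10, 11]. For $\beta>1$ we borrow from [10, 11] the idea of ordering the terms and bounding the total mass of those that are rarely the first one satisfied. Their bounds are exponential in the width of a term, whereas a large box may constrain all $k$ coordinates. The case $\beta<1$ is an analogue of the Kruskal–Katona theorem and needs a further argument.

**Theorem 7** (Guarantee for Banded Scalarizations). *Fix $\beta>0$ and let $T=\lceil k^{\beta\ln M}\rceil$. On every instance, the answers to $T$ independent banded scalarizations satisfy*
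$$\frac{\mathbb E\,\mathcal{HV}(\mathbf Y_T)}{\mathrm{OPT}_M(\mathcal Y)}\ \ge\ \begin{cases}M^{-h(\beta)-o(1)}&\text{if }\beta\le1,\\ 1-o(1)&\text{if }\beta>1.\end{cases}$$

### 3.1 Lower Bounds and Optimality

Our hard instance contains $M$ random boxes, each of volume $M^{-1+o(1)}$, which together almost fill the unit cube. We hide them behind a *cloud* of decoys. The cloud is generated by one slightly larger random box together with all its enlargements in a few coordinates. Any function chosen without knowing the cloud is overwhelmingly likely to prefer a decoy to all $M$ hidden boxes.

A uniform point of the cube lies outside the central box of the cloud in roughly $\operatorname{Poisson}(\ln M)$ coordinates. With $k^j$ decoys, one covers essentially only the points for which this number is at most about $j$. The function $h$ is the exponent of this Poisson lower tail.

For $r$ rounds we use $r$ clouds, arranged so that each round reveals only one more of them. Revealing one layer per round is a standard device in adaptivity lower bounds, such as that of [8].

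**Theorem 8** (Lower Bound for All Scalarizations). *Fix $0<\beta<1$. Let $T\le\lceil k^{\beta\ln M}\rceil$ and $r=k^{o(1)}$. For every $r$-round algorithm there is a finite $\mathcal Y\subset[\frac12,1]^k$ with*
$$\mathrm{OPT}_M(\mathcal Y)\ge1-o(1)\qquad\text{and}\qquad\mathbb E\,\mathcal{HV}(\mathbf Y_T)\le r\,M^{-h(\beta)+o(1)}.$$

**Corollary 9.**

1. *For $T=\lceil k^{\beta\ln M}\rceil$, we have $\mathcal R_1=M^{-h(\beta)+o(1)}$ if $0<\beta\le1$, and $\mathcal R_1=1-o(1)$ if $\beta>1$.*
2. *For $r=\min(k,M)^{o(1)}$ and fixed $c\in(0,1)$, the least $T$ with $\mathcal R_r\ge c$ is $k^{(1+o(1))\ln M}$.*
3. *If $r=k^{o(1)}$, $r\le M$ and $r\le T\le k^{O(1)}$, then $\mathcal R_r=rM^{-1+o(1)}$.*

## 4 Discussion

These results are consistent with [1], where $k$ is fixed. They show that the near-equivalence of oblivious and adaptive scalarization ends once $k$ is large and the frontier has a good small summary. Better scalarizations reduce the cost from exponential to quasi-polynomial, and no choice of scalarizations reduces it further.

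We count exact solves and make no claim about the time needed to evaluate or maximize a banded scalarization. Three cases remain open: convex instances, the range $\ln M=k^{\Omega(1)}$, and the exact trade-off when $r$ is a fixed power of $M$ and $T=k^{\Theta(\ln M)}$.

## A Missing Proofs

### A.1 Proofs for Scalarizations

**Proof of Proposition 4.** Choose $a$ uniformly from $\{\frac12,1\}^k$ and fix a query. Its maximizer $y$ is unique, and $w=(y_i/a_i)_i$ is a unit vector. In the linear, Chebyshev and hypervolume cases, $w_i$ is proportional to $\lambda_ia_i$, $1/(\lambda_ia_i)$ and $\lambda_i/a_i$, respectively.

The coordinates of a unit vector have product at most $k^{-k/2}$, so $\mathrm{OPT}_1=k^{-k/2}\prod_i a_i$. Replacing $w_{2i-1}$ and $w_{2i}$ by their root mean square preserves the norm. Hence
$$\frac{V(y)}{\mathrm{OPT}_1}=k^{k/2}\prod_iw_i\le\prod_{i\le k/2}\frac{2w_{2i-1}w_{2i}}{w_{2i-1}^2+w_{2i}^2}.$$
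The factors are independent and at most $1$. Switching $a_{2i}$ changes $w_{2i-1}/w_{2i}$ by a factor of $2$. So with probability at least $\frac12$ this ratio lies outside $(1/\sqrt2,\sqrt2)$, and the factor is then at most $2\sqrt2/3$. Each factor therefore has mean below $0.98$. Sum over the $T$ queries and take a vector $a$ for which the expected ratio is at most its average. ∎

**Proof of Lemma 5.** We may assume $\mathcal Z'\neq\emptyset$. Let $g(\lambda)$ and $g'(\lambda)$ be the maxima of $s^{\rm HV}_\lambda$ over $\mathcal Z$ and $\mathcal Z'$. Then $\max_{\mathcal Z}\sigma=\max_n g(\lambda_n)/\Gamma_n$.

By the mapping theorem, the pairs $(\lambda_n,\Gamma_n/g(\lambda_n))$ form a Poisson process of intensity $g(\lambda)\,d\lambda\,dt$. The pair with the smallest second coordinate is almost surely unique, and its first coordinate $\lambda^*$ has density $g/\mathbb Eg$. A maximizer can lie in $\mathcal Z'$ only if $g'(\lambda^*)=g(\lambda^*)$. This has probability
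$$\frac{\mathbb E[g\,\mathbf 1\{g=g'\}]}{\mathbb Eg}\le\frac{\mathbb Eg'}{\mathbb Eg}.$$
Now apply (1). ∎

**Proof of Theorem 7.** Put $\epsilon=1/\ln M$ and $A=\mathrm{OPT}_M(\mathcal Y)$. Let $v$ be the largest integer power of $e$ not exceeding $\epsilon A/M$, and let $\mathcal Z=\{y\in\mathcal Y:V(y)\ge v\}$. Discarding the points outside $\mathcal Z$ from an optimal set loses at most $Mv$, so
$$\mathcal{HV}(\mathcal Z)\ge(1-\epsilon)A.$$

The maximum of $V$ on $\mathcal Y$ lies in $[A/M,A]$, which is contained in $[v,e^\Lambda v)$ for large $k$. With probability $1/\Lambda$ we have $J\equiv\ln v\pmod\Lambda$. The highest occupied band is then $\mathcal Z$, so the answer maximizes $\sigma$ over $\mathcal Z$.

Fix $0<\beta'<\beta$, with $\beta'>1$ if $\beta>1$. Put
$$K=(1-2\epsilon)A/v=M^{1+o(1)},\qquad n=\lceil k^{\beta'\ln K}\rceil .$$
By Theorem 6, every compact $\mathcal Z'\subseteq\mathcal Z$ satisfies
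$$\mathcal{HV}(\mathcal Z')\ge(1-2\epsilon)A\quad\Longrightarrow\quad\mathrm{OPT}_n(\mathcal Z')\ge\alpha A.\tag{2}$$
Here $\alpha=M^{-h(\beta')-o(1)}$ if $\beta'<1$, and $\alpha=1-o(1)$ if $\beta'>1$.

Reveal the independent queries one at a time. Suppose the current answers $Y$ have $\mathcal{HV}(Y)<(1-\epsilon)\alpha A$. Let $\mathcal Z'$ be the compact set of points of $\mathcal Z$ that would add at most $\delta=\epsilon\alpha A/n$ to this hypervolume. Then
$$\mathrm{OPT}_n(\mathcal Z')\le\mathcal{HV}(Y)+n\delta<\alpha A,$$
so (2) gives $\mathcal{HV}(\mathcal Z')<(1-2\epsilon)A$. By Lemma 5, the next answer adds more than $\delta$ with probability at least $\epsilon/\Lambda$.

At most $\lceil n/\epsilon\rceil$ such steps are needed to reach hypervolume $(1-\epsilon)\alpha A$. The expected number of queries until this happens is therefore at most
$$\lceil n/\epsilon\rceil\,\Lambda/\epsilon=T^{\beta'/\beta+o(1)}=o(T).$$
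Markov's inequality gives $\mathbb E\,\mathcal{HV}(\mathbf Y_T)\ge(1-o(1))\alpha A$. If $\beta\le1$, finish by letting $\beta'\uparrow\beta$. ∎

### A.2 Proofs for Sparsification

We prove Theorem 6 along an arbitrary sequence of sets $\mathcal Z$, which gives the stated uniformity.

**Reduction to random sets.** Rescale so that $\mathcal Z\subset(0,1]^k$, and put $\eta=1/(k\ln K)$. Round every coordinate down to a power of $e^{-\eta}$. The volume of any union of boxes is multiplied by at least $e^{-\eta k}=1-o(1)$. After replacing $v$ by $e^{-\eta k}v$, we may thus assume that every point has the form $(e^{-\eta a_i})_i$, with integers $0\le a_i\le D$ for some finite $D$.

Let $\Omega=[k]\times[D]$. For $t>0$, let $\mu_t$ be the law of a $p_t$-random set $\Pi\subseteq\Omega$, where $p_t=1-e^{-t\eta}$. Associate with a point the set $W=\{(i,a):a\le a_i\}$ and the event
$$B_W=\{\Pi:\Pi\cap W=\emptyset\},$$
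which we also call a box.

Under $\mu_1$, the numbers of consecutive initial elements missed by $\Pi$ in the $k$ rows of $\Omega$ are independent. Each is at least $a$ with probability $e^{-\eta a}$ for $0\le a\le D$. The numbers $\min(D,\lfloor\eta^{-1}\ln(1/x_i)\rfloor)$, for $x$ uniform in the cube, have the same joint law. So the hypervolume of any set of points equals the $\mu_1$-measure of the union of their boxes. Also $\mu_t(B_W)=\mu_1(B_W)^t$.

Put $\theta_t=\ln p_t/\ln p_1$. Since $\ln(1/\eta)=(1+o(1))\ln k$, for fixed $t$ we have
$$1-\theta_t=\frac{\ln t+o(1)}{\ln k}.\tag{3}$$

We use two published inequalities.

- If $H$ is an increasing event on a finite ground set and $\gamma\ge1$, its probabilities under $p$-random and $p^\gamma$-random sets satisfy $\Pr_{p^\gamma}(H)\le\Pr_p(H)^\gamma$ [13, Theorem 2.38].
- Let $E_1,\dots,E_m$ be events determined by $m\ge2$ independent variables, where $E_l$ does not depend on the $l$-th variable. Then $\Pr(\bigcap_lE_l)\le\prod_l\Pr(E_l)^{1/(m-1)}$. This is the Loomis–Whitney inequality for product measures [14].

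**Lemma 10.** *Let $U$ be a union of boxes, let $B$ be a box, and put $g=\mu_1(B\setminus U)/v$. For $t\ge1$,*
$$\mu_t(U)\le\mu_1(U)^t\qquad\text{and}\qquad\mu_t(B\setminus U)\ge v^tg^{\theta_t}.$$
*For $t\le1$, we have $\mu_t(B\setminus U)\le v^tg^{\theta_t}$.*

**Proof.** The event $U$ is increasing in $\Omega\setminus\Pi$, which is $(1-p_1)^t$-random under $\mu_t$. The first inequality above gives the first claim.

For $B=B_W$, write
$$B\setminus U=B\cap H_B,\qquad H_B=\{\Pi:\Pi\setminus W\notin U\}.\tag{4}$$
The event $H_B$ is increasing and depends only on $\Pi\setminus W$. If $t\ge1$, then $\theta_t\le1\le t$, and
$$\mu_t(B\setminus U)=\mu_1(B)^t\mu_t(H_B)\ge\mu_1(B)^t\mu_1(H_B)^{\theta_t}=\mu_1(B)^{t-\theta_t}(vg)^{\theta_t}\ge v^tg^{\theta_t}.$$
If $t\le1$, then $\theta_t\ge1\ge t$ and both inequalities reverse. ∎

**Proof of Theorem 6 for $\beta>1$.** Order the boxes greedily, so that each adds as much $\mu_1$-measure as possible. Denote the increments by $vg_1\ge vg_2\ge\cdots$. Let $N$ be the first index with $g_1+\dots+g_N\ge K$. If $N\le n$, we are done.

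Otherwise $g_i\le K/n$ for all $i>n$, and the union $G$ of the first $N$ boxes has $\mu_1(G)\le2Kv$. The regions added by different boxes are disjoint. Lemma 10 with $t=\beta$ therefore gives
$$\sum_{i\le N}g_i^{\theta_\beta}\le\mu_\beta(G)/v^\beta\le(2K)^\beta.$$
Using (3),
$$\sum_{n<i\le N}g_i\le(K/n)^{1-\theta_\beta}(2K)^\beta=K^{\beta-\beta\ln\beta+o(1)}=o(K).$$
Thus the first $n$ boxes have measure at least $(1-o(1))Kv$. ∎

For $\beta<1$ we need a hypercontractive estimate, which we prove by Bonami's two-point method [15]. Given $q<1$ and $\Pi\sim\mu_1$, form $\Pi'$ by keeping each element of $\Pi$ independently with probability $\rho=p_q/p_1$. Then $\Pi'\sim\mu_q$, and $\rho\to q$.

**Lemma 11.** *Fix $q,\zeta\in(0,1)$ and $1<\kappa<1/q$. Uniformly over increasing events $H$,*
$$\mu_1\{\Pi:\Pr(\Pi'\in H\mid\Pi)\ge\zeta\}\le k^{O(1)}\mu_q(H)^\kappa .$$

**Proof.** Choose $\gamma>0$ with $\kappa q(1+\gamma)<1$. Put $b=C\ln k$ and $a=\kappa b$. For a large constant $C$ and all large $k$,
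$$(a-1)\rho(1+\gamma)\le b-1,\qquad p_q^{1/b}\ge\frac{1+\rho\gamma}{1+\gamma}.\tag{5}$$
We claim that $\|\mathbb E[\psi(\Pi')\mid\Pi]\|_a\le\|\psi(\Pi')\|_b$ for every increasing $\psi\ge0$. Markov's inequality with $\psi=\mathbf 1_H$ then proves the lemma, since $\zeta^{-a}=k^{O(1)}$.

First suppose the ground set has one element. By homogeneity and continuity, we may take the values of $\psi$ to be $1$ and $1+u$, with $u\ge0$. The claim becomes
$$\bigl(1+p_1[(1+\rho u)^a-1]\bigr)^{1/a}\le\bigl(1+p_q[(1+u)^b-1]\bigr)^{1/b}.$$

If $u\ge\gamma$, the left side is at most $1+\rho u$ and the right side is at least $p_q^{1/b}(1+u)$. The second condition in (5) settles this case.

If $u\le\gamma$, the first condition in (5) gives, for $0\le w\le u$,
$$(a-1)\ln(1+\rho w)\le\frac{(b-1)w}{1+\gamma}\le(b-1)\ln(1+w).$$
Exponentiating and integrating over $[0,u]$ yields
$$p_1[(1+\rho u)^a-1]\le\frac ab\,p_q[(1+u)^b-1].$$
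Bernoulli's inequality settles this case.

For larger ground sets, use induction. Write the conditional expectation operator as $Q_1Q_2$, where $Q_1$ acts on one element and $Q_2$ on the rest. Both preserve monotonicity. The one-element case, Minkowski's inequality for $a\ge b$, and the induction hypothesis give, in turn,
$$\|Q_1Q_2\psi\|_a\le\bigl\|\,\|Q_2\psi\|_{b,1}\bigr\|_{a,2}\le\bigl\|\,\|Q_2\psi\|_{a,2}\bigr\|_{b,1}\le\|\psi\|_b .$$
Here the second subscript indicates the variables being integrated. ∎

Let $vF(n)$ be the largest $\mu_1$-measure of a union of at most $n$ boxes. Define the nondecreasing function
$$f(x)=\limsup\frac{\ln F(\lceil k^{x\ln K}\rceil)}{\ln K}\in[0,\infty],\qquad x\ge0 .$$

**Lemma 12.** *Let $q=1-1/m$ for an integer $m\ge2$. If $x>0$ and $0\le x'<x/q$, then*
$$q\,f(x')\le\sup_{0\le w\le x}\,[f(w)+w\ln q].$$

**Proof.** Call the supremum $S$. We may assume it is finite. Put $n=\lceil k^{x\ln K}\rceil$ and $N=\lceil k^{x'\ln K}\rceil$.

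Choose $n$ boxes greedily with respect to $\mu_q$, allowing repetitions. Let $U$ be their union and put $X=\mu_q(U)/v^q$. Greedy increments are nonincreasing, so every box $B$ satisfies $\mu_q(B\setminus U)\le\mu_q(U)/n$. In the notation of (4), this gives
$$\mu_q(H_B)\le X/n.\tag{6}$$

*Step 1: bounding $X$.* Reorder the $n$ chosen boxes greedily with respect to $\mu_1$, with increments $vg_1\ge\dots\ge vg_n$. Lemma 10 gives $X\le\sum_ig_i^{\theta_q}$.

Fix a partition $0=x_0<\dots<x_I=x$ and put $n_j=\lceil k^{x_j\ln K}\rceil$. The $g_i$ with $n_{j-1}\le i\le n_j$ sum to at most $F(n_j)$, and each is at most $F(n_j)/n_{j-1}$. Since $\theta_q\ge1$,
$$X\le\sum_{j=1}^I F(n_j)^{\theta_q}\,n_{j-1}^{1-\theta_q}.$$
By (3), $\limsup(\ln X/\ln K)\le\max_j[f(x_j)+x_{j-1}\ln q]$. Refining the partition shows that
$$X\le K^{S+o(1)}.\tag{7}$$

*Step 2: bounding $F(N)$ by $X$.* Call $\Pi$ *good* if $\Pr(\Pi'\notin U\mid\Pi)<1/(2m)$, and *bad* otherwise.

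Generate $\Pi\sim\mu_1$ as a union of $m$ independent sets with law $\mu_{1/m}$. Let $\Pi^{-l}$ be the union of all but the $l$-th. Each pair $(\Pi,\Pi^{-l})$ has the law of $(\Pi,\Pi')$. So, given a good $\Pi$, all the $\Pi^{-l}$ lie in $U$ with probability at least $\frac12$. By Loomis–Whitney,
$$\mu_1(\text{good})\le2\mu_q(U)^{m/(m-1)}=2vX^{1/q}.$$

Choose $\kappa\in(1,1/q)$ with $\kappa x>x'$. A set $\Pi$ in the box $B=B_W$ is bad exactly when $\Pr(\Pi'\in H_B\mid\Pi)\ge1/(2m)$. This condition depends only on $\Pi\setminus W$, so it is independent of $B$. By Lemma 11, (6) and (7),
$$\mu_1(B\cap\text{bad})\le\mu_1(B)\,k^{O(1)}(X/n)^\kappa=\mu_1(B)\cdot o(1/N).$$
The last step holds because $N/n^\kappa\le2k^{-(\kappa x-x')\ln K}$, whereas $k^{O(1)}X^\kappa\le k^{o(\ln K)}$.

Hence, for large $k$, at most half the measure of any union of $N$ boxes is bad. It follows that $F(N)\le4X^{1/q}$, and (7) finishes the proof. ∎

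**Proof of Theorem 6 for $\beta<1$.** For $c>0$, define
$$\phi_c(x)=\inf_{0<t\le1}\,[ct+x\ln(1/t)].$$
This equals $x\ln(ec/x)$ for $0<x\le c$ and equals $c$ for $x\ge c$. In particular, $\phi_c$ is continuous and nondecreasing, and $\phi_1(\beta)=1-h(\beta)$.

Suppose the theorem fails. After passing to a subsequence, $f(\beta)<\phi_1(\beta)$. Choose $c<1$ and $q=1-1/m$ close enough to $1$ that $f(\beta)\le q\phi_c(\beta)$. We show that $f\le\phi_c$ on $[\beta,\infty)$.

Assume this inequality holds on $[\beta,x^*]$, as it does for $x^*=\beta$. Take $x'\in[\beta,x^*/q)$ and $x\in(qx',x^*]$. We bound the supremum in Lemma 12 over two ranges of $w\le x$.

- If $w\le\beta$, then $f(w)+w\ln q\le f(\beta)\le q\phi_c(x/q)$.
- If $w\ge\beta$, use $qt$ in the infimum defining $\phi_c(w)$. For every $t\in(0,1]$ this gives
$$f(w)+w\ln q\le cqt+w\ln(1/t)\le q\,[ct+(x/q)\ln(1/t)].$$

Lemma 12 therefore gives $f(x')\le\phi_c(x/q)$. Letting $x\downarrow qx'$ gives $f(x')\le\phi_c(x')$. So the inequality extends to $[\beta,x^*/\sqrt q\,]$, and by iteration to $[\beta,\infty)$.

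In particular $f(2)\le c<1$. But the case $\beta=2$ of the theorem, proved above, gives $f(2)\ge1$. This is a contradiction. ∎

### A.3 Proofs of Lower Bounds

The first lemma is a case of Talagrand's one-sided concentration inequality for two different biases [12, Section 2.3]. We include its short proof.

**Lemma 13.** *Let $0<p\le p'<1$ and $1\le u\le p'/p$. Let $\mathcal D$ be a nonempty family of subsets of $[k]$ that is closed under taking subsets. Let $d(C)$ be the least number of elements that must be deleted from $C$ to reach $\mathcal D$. For a $p$-random $C$,*
$$\mathbb E\,u^{d(C)}\le1/\textstyle\Pr_{p'}(\mathcal D).$$

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Let $a_0\ge a_1$ be the $p'$-probabilities of $\mathcal D$ given that the element $k$ is absent and present, respectively. Then $a_0>0$. When $k\in C$, we may either keep it or delete it, so the induction hypothesis gives
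$$\mathbb E\,u^{d(C)}\le\frac{1-p}{a_0}+p\min\Bigl(\frac1{a_1},\frac u{a_0}\Bigr).$$
Put $z=\max(a_1/a_0,1/u)\le1$. Since $p/z\le p'$,
$$\textstyle\Pr_{p'}(\mathcal D)\,\mathbb E\,u^{d(C)}\le\bigl(1-p'(1-z)\bigr)\bigl(1+p(1-z)/z\bigr)\le1-p'^2(1-z)^2\le1.\qquad∎$$

**Lemma 14.** *Let $s$ be any real function on the subsets of $[k]$, and put $s_a(C)=\max\{s(W):|C\setminus W|\le a\}$. Let $C$ and $C'$ be independent $p$-random and $p'$-random sets, with $p,p',u$ as in Lemma 13. For all integers $a,b\ge0$,*
$$\Pr\bigl(s_{a+b}(C)<s_a(C')\bigr)\le2u^{-b/2}.$$

**Proof.** The family $\mathcal D=\{E:s_a(E)\ge s_a(C')\}$ contains $C'$ and is closed under taking subsets. Its $p'$-probability is the upper tail of the law of $s_a(C')$, evaluated at $s_a(C')$ itself. This is at most $u^{-b/2}$ with probability at most $u^{-b/2}$.

For any other $C'$, Lemma 13 and Markov's inequality give $\Pr(d(C)>b)\le u^{-b/2}$. If $d(C)\le b$, some $E\in\mathcal D$ has $|C\setminus E|\le b$, and so $s_{a+b}(C)\ge s_a(E)\ge s_a(C')$. ∎

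**Proof of Theorem 8.** The statement is trivial for $r>M$, so assume $r\le M$.

*The instance.* Put $L=\ln M$ and $\ell=L-\sqrt L$, and set
$$p=\frac1{\ell+2},\qquad\xi=\frac{(\ell+1)(\ell+2)}k,\qquad u=\Bigl(1+\frac1\ell\Bigr)^{1/r},\qquad b=\left\lceil\frac{2\ln(4TM^2)}{\ln u}\right\rceil.$$
Then $b=O(rL^2\ln k)$, and hence $rb\xi=k^{-1+o(1)}$.

For $W\subseteq[k]$, let $y^W$ have coordinates $1-\xi$ on $W$ and $1$ elsewhere. For $x$ uniform in the cube, the set $\Pi=\{i:x_i>1-\xi\}$ is $\xi$-random. Moreover, $x\le y^W$ exactly when $\Pi\cap W=\emptyset$.

Independently, choose $p$-random sets $P_1,\dots,P_M$ and, for $1\le i\le r$, a $pu^{i-r-1}$-random set $C_i$. Define the clouds
$$\mathcal W_i=\{W:|C_i\setminus W|\le(r+1-i)b\}.$$
Let $\mathcal Y$ consist of the points $y^{P_1},\dots,y^{P_M}$ and all $y^W$ with $W$ in a cloud.

*The hidden points almost fill the cube.* Given $\Pi$, each $P_m$ avoids it independently with probability $(1-p)^{|\Pi|}$. Using $(1-z)^M\le1/(Mz)$ for $0<z\le1$,
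$$\mathbb E[1-\mathrm{OPT}_M(\mathcal Y)]\le\frac{\mathbb E(1-p)^{-|\Pi|}}M\le\frac{e^{k\xi p/(1-p)}}M=e^{2-\sqrt L}.\tag{8}$$

*Each round reveals one cloud.* Fix the algorithm's private randomness. By incorporating the tie-breaking order, we may regard every query as an injective real function of $W$.

Consider a modified run in which the queries of round $i$ are answered from $\mathcal W_1\cup\dots\cup\mathcal W_i$ alone. These queries are determined by $C_1,\dots,C_{i-1}$. They are therefore independent of $C_i,\dots,C_r$ and of the $P_m$.

Say that a query of round $i$ *fails* if some $P_m$, or some member of a later cloud, scores higher than every member of $\mathcal W_i$. Regard each $P_m$ as a centre with radius $0$. Each of these at most $2M$ competing centres has density at least $u$ times that of $C_i$, and its radius is smaller than that of $\mathcal W_i$ by at least $b$. By Lemma 14, a query fails with conditional probability at most $4Mu^{-b/2}$.

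The expected number of failures is thus at most $4TMu^{-b/2}\le1/M$. If there are none, induction on the rounds shows that the true and modified runs coincide.

*The decoys dominate little.* Fix $\beta'\in(\beta,1)$ and put $j=\lfloor\beta'L\rfloor$. Assign each answer of the modified run to a cloud containing it. If $x\le y^W$ for an answer $W$ assigned to $\mathcal W_i$, then $\Pi\cap C_i\subseteq C_i\setminus W$, and $C_i\setminus W$ has at most $rb$ elements. So $x$ can be dominated only in the following two cases.

- For some $i$, we have $|\Pi\cap C_i|\le j$. This count is binomial with mean at least $k\xi pu^{-r}=\ell$. For each $i$, the probability is therefore at most
$$(\beta')^{-j}\,\mathbb E(\beta')^{|\Pi\cap C_i|}\le(\beta')^{-j}e^{-(1-\beta')\ell}=M^{-h(\beta')+o(1)}.$$
- The set $\Pi$ contains $j+1$ elements of one of the at most $T$ sets $C_i\setminus W$. These sets are independent of $\Pi$, so for large $k$ the probability is at most
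$$T(rb\xi)^{j+1}\le k^{(\beta-\beta'+o(1))L}\le1/M.$$

Averaging over the instance and the algorithm's randomness, we obtain
$$\mathbb E\,\mathcal{HV}(\mathbf Y_T)\le rM^{-h(\beta')+o(1)}+2/M.\tag{9}$$
By Markov's inequality, some fixed instance satisfies both (8) and (9) with their right sides multiplied by $3$. Letting $\beta'\downarrow\beta$ completes the proof. ∎

**Proof of Corollary 9.** Part 1 combines Theorems 7 and 8 with $\mathcal R_1\le1$.

For part 2, Theorem 8 gives $\mathcal R_r\to0$ for every fixed $\beta<1$, and Theorem 7 gives $\mathcal R_r\to1$ for every fixed $\beta>1$.

For part 3, Theorem 8 applies with every fixed $\beta\in(0,1)$, and $h(\beta)\to1$ as $\beta\downarrow0$. This gives $\mathcal R_r\le rM^{-1+o(1)}$. Conversely, query the hypervolume improvement once in each round. By the analysis of the greedy algorithm [3], this achieves ratio at least $1-(1-1/M)^r\ge(1-1/e)\,r/M$. ∎
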